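# A Short Proof of Gaussian-Wave Achievability for Node Localization with Hybrid Distance-Spectral Encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid positional encoding labels each node of a graph by its distances to anchors and by quantized spectral energies. Yan et al. proved that, on random regular graphs with Gaussian-wave spectral coordinates, the localization error vanishes once a distance budget and a spectral budget together exceed $(1+\varepsilon)\log n$. Their proof relies on a structural lemma of Mathieu and Zhou. We prove the full theorem using only a difference of squares and a union bound. The argument gives an explicit constant and a polynomial rate, and it applies to all graphs and anchor placements. A separate argument shows that $O(\log n)$ random anchors already give vanishing error on random regular graphs. This removes the unproved spectral assumption from the companion result for actual Laplacian coordinates.

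## I. Introduction

Positional encodings tell a graph neural network where each node lies in its graph. Two standard choices are Laplacian eigenvectors and distances to anchor nodes. If two nodes receive the same code, no model can tell them apart from that code, so it is natural to ask how rich the code must be to identify most nodes.

Yan et al. [1] study this question for a code that combines both signals. Their main explicit result is the *closed Gaussian-wave hybrid achievability theorem* [1, Theorem 7]. Its proof estimates the distance collision rate of a random regular graph, estimates the spectral collision rate within distance buckets, and multiplies the two. The first estimate is the difficult one and depends on the exploration analysis of [3].

**Motivation.** We ask: *how much of this machinery does the theorem need?*

It needs no graph theory. The theorem assumes $k_n=o((\log n)^2)$ anchors and credits each with $O(1/\log n)$ units of information. The whole distance budget is therefore $o(\log n)$, and the slack $\varepsilon\log n$ absorbs it. What remains is to bound the probability that two squared Gaussians are close. The identity $X^2-Y^2=(X-Y)(X+Y)$ reduces this to the area under a hyperbola.

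**Contributions.**

1. We give a self-contained proof of [1, Theorem 7]. The entire proof is Appendix A.1–A.3, and it invokes no result from [1] or [3].
2. The same proof gives expected error at most $n^{-\varepsilon+o(1)}$, with an explicit spectral constant. It does not use regularity, randomness of the graph or anchors, or a lower bound on $k_n$.
3. As an independent supplement, we show that the unused hypotheses alone also imply vanishing error. Hence [1, Corollary 1] holds without [1, Assumption 1].

## II. Literature Review

### A. Localization from Distances

Anchor-distance features appear in position-aware networks [4] and, much earlier, in the study of metric dimension [5], [6]. For Erdős–Rényi graphs, upper bounds on metric dimension come from comparing the distance spheres around two vertices and then sampling anchors [7], [8].

For random regular graphs, Mathieu and Zhou [3, Lemma 12] show that, with high probability, each non-adjacent pair has $\Omega(n/\log n)$ vertices whose distances to the two differ by at least two. They deduce that $\log^2 n$ random anchors separate all vertices. They also remark that this can be reduced to $\log n\,(\log\log n)^{2+\epsilon}$.

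### B. Gaussian Anti-Concentration

The Carbery–Wright inequality [9] gives a small-ball bound of order $\sqrt\eta$ for quadratic polynomials, which is too weak here. The order $\eta\log(1/\eta)$ for a product of two independent normal variables is classical. It reflects the logarithmic singularity of the product density [10]; see [11] for general quadratic polynomials. Independence of the sum and difference of jointly Gaussian variables with equal variances is also standard. We claim neither fact as new, and we prove the estimate we need directly.

### C. Relation to Closest Prior Work

The observation-map formulation comes from [2]. The surrogate model, the achievability theorem, and the strategy of bounding error by pairwise collisions come from [1], which contains the only earlier proof that we know of. The two proofs compare as follows.

| Step | Proof in [1] | Proof here |
|---|---|---|
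| Graph structure | Structural lemma of [3], transferred from the configuration model | Not needed |
| Anchors | Equal-distance representation and a moment bound, with adjacent pairs handled separately | Not needed |
| One spectral coordinate | Joint density of two squares, summed over three ranges of cells | One factorization and one elementary integral |
| Assembly | Conditional collision rates and two high-probability events | One expectation |

The supplementary result uses the standard two-source breadth-first exploration, as in [3], and a comparison of spheres, as in [7], [8]. A single weighted exponential moment replaces the multiscale estimate of [3]. Our conclusion concerns almost all vertices, whereas theirs concerns all vertices.

## III. Problem Formulation

Logarithms are natural. Let $G=(V,E)$ have $n$ vertices and shortest-path distance $d$, with $d=\infty$ between components. We write $\mathcal G_{n,r}$ for the uniform distribution on simple $r$-regular graphs, with $rn$ even. An anchor list $\mathcal A=(a_1,\dots,a_k)$ defines
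$$D_{\mathcal A}(v)=\bigl(d(v,a_1),\dots,d(v,a_k)\bigr).$$

Fix $\rho_\star\in[0,1)$. Following [1, Definition 4], call random fields $\widetilde Y_1,\dots,\widetilde Y_m$ on $V$ an *admissible surrogate* if, given $(G,\mathcal A)$:

- the fields are independent, centered and Gaussian;
- every $\widetilde Y_j(v)$ has variance one;
- $|\operatorname{Corr}(\widetilde Y_j(u),\widetilde Y_j(v))|\le\rho_\star$ for all $j$ and all $u\ne v$.

At resolution $\eta>0$, the hybrid code is
$$\widetilde F^{(m,\eta)}_{G,\mathcal A}(v)=\Bigl(D_{\mathcal A}(v),\ \lfloor \widetilde Y_1(v)^2/\eta\rfloor,\dots,\lfloor \widetilde Y_m(v)^2/\eta\rfloor\Bigr).$$
The actual Laplacian code $F^{\mathrm{Lap}}$ replaces $\widetilde Y_j(v)^2$ by $n\phi_{j+1}(v)^2$. Here $\phi_1,\dots,\phi_n$ is an orthonormal eigenbasis of the normalized Laplacian, listed from the lowest eigenvalue upward.

For any map $F$ on $V$, the optimal localization error is
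$$\operatorname{Err}^*(F)=\min_{s:\operatorname{Im}(F)\to V}\ \frac1n\,\bigl|\{v\in V:s(F(v))\ne v\}\bigr|.$$
For constants $c_r,C_{\mathrm s}>0$, the information scales of [1] are
$$I_{\mathrm d,n}(r)=\frac{c_r}{4\log n},\qquad I_{\mathrm s}^{\mathrm{gw}}(\eta)=\log\frac1{C_{\mathrm s}\,\eta\log(e/\eta)}.$$
The theorem in [1] asserts that suitable constants exist. We allow **any** $c_r>0$ and take
$$C_{\mathrm s}=(1-\rho_\star^2)^{-1/2}.$$

## IV. Theoretical Analysis

This section states the results, and Appendix A proves them in the same order.

### A. Two Elementary Estimates

The first estimate is a union bound, in the spirit of [1, Lemma 2].

**Lemma 1 (Error from pair collisions).** *Let $F$ be a random map on $V$ such that $\mathbb P(F(u)=F(v))\le p$ for all $u\neq v$. Then $\mathbb E\operatorname{Err}^*(F)\le np/2$.*

The second controls one spectral coordinate without reference to individual quantization cells.

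**Lemma 2 (Close Gaussian squares).** *Let $(X,Y)$ be a centered Gaussian vector with unit variances and correlation $\rho$, where $|\rho|\le\rho_\star$. For $0<\eta\le1$,*
$$\mathbb P\bigl(|X^2-Y^2|<\eta\bigr)\le C_{\mathrm s}\,\eta\log(e/\eta).$$

### B. Gaussian-Wave Achievability

**Theorem 3 (Gaussian-wave hybrid achievability).** *Let $G_n$ be graphs on $n$ vertices and $\mathcal A_n$ lists of $k_n=o((\log n)^2)$ anchors, with any joint distribution. Let $\widetilde F_n=\widetilde F^{(m_n,\eta_n)}_{G_n,\mathcal A_n}$ be built from an admissible surrogate, with $0<\eta_n\le 1$. Suppose that, for some $\varepsilon>0$ and all large $n$,*
$$k_nI_{\mathrm d,n}(r)+m_nI_{\mathrm s}^{\mathrm{gw}}(\eta_n)\ge(1+\varepsilon)\log n.\tag{1}$$
*Then $\mathbb E\operatorname{Err}^*(\widetilde F_n)\le n^{-\varepsilon+o(1)}$. In particular, $\operatorname{Err}^*(\widetilde F_n)\to0$ in probability.*

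Theorem 7 of [1] is the special case with the following extra hypotheses:

- $G_n\sim\mathcal G_{n,r}$ for fixed $r\ge3$;
- the anchors are uniform and independent of $G_n$, with $k_n/\log n\to\infty$;
- $\eta_n<e^{-1}$ and $I_{\mathrm s}^{\mathrm{gw}}(\eta_n)>0$.

Nothing is lost in the constants. The constant $c_r$ is arbitrary. The proof uses $C_{\mathrm s}$ only to bound the collision probability of one coordinate by $C_{\mathrm s}\eta\log(e/\eta)$. It therefore applies unchanged to any constant with that property, including the unspecified one in [1].

### C. Unconditional Achievability for Actual Laplacian Coordinates

The anchors can be ignored in Theorem 3 because (1) gives them little credit. They are in fact much more informative. The next two results show this; Theorem 3 does not depend on them.

**Lemma 4 (Linearly many separating vertices).** *Fix $r\ge3$ and distinct vertices $u,v$, and let $G_n\sim\mathcal G_{n,r}$. With probability $1-O_r(n^{-11/10})$, at least $n/(600r^4)$ vertices $a$ satisfy $d(a,u)\ne d(a,v)$.*

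**Theorem 5 (Anchors alone suffice).** *Fix $r\ge3$ and let $G_n\sim\mathcal G_{n,r}$. Independently choose $k_n\ge1200r^4\log n$ anchors uniformly without replacement. Let $F_n=(D_{\mathcal A_n},Z_n)$, where $Z_n$ is any map on $V$, possibly random and dependent on the graph and anchors. Then*
$$\mathbb E\operatorname{Err}^*(F_n)=O_r(n^{-1/10}).$$

Taking $F_n=F^{\mathrm{Lap}}$ gives the conclusion of [1, Corollary 1] whenever $k_n/\log n\to\infty$. Neither its spectral collision assumption nor its budget condition is required.

## V. Conclusions and Limitations

### A. Discussions

Under the hypotheses of [1, Theorem 7], each half of the hybrid code localizes almost all nodes by itself. The upper bound on $k_n$, together with (1), makes the spectral half sufficient, and this gives the short proof. The lower bound on $k_n$ makes the distance half sufficient.

### B. Limitations

Theorem 5 bypasses [1, Assumption 1] but does not prove it, and it says nothing about the distribution of eigenvectors. Its constants are not optimized. We do not revisit the counting converse [1, Theorem 1], which is a separate and already elementary statement, or the experiments of [1].

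### C. Future Extensions

On random regular graphs with random anchors, any regime that needs both halves of the code must have $k_n=O(\log n)$. Finding the sharp trade-off between anchors and spectral resolution in that range is a natural next problem.

## Appendix A. Theoretical Derivations

Parts A.1–A.3 are the complete proof of the main theorem. Parts A.4–A.5 prove the supplement. Each part first recalls its claim.

### A.1. Proof of Lemma 1

**Claim.** *If each pair collides with probability at most $p$, then $\mathbb E\operatorname{Err}^*(F)\le np/2$.*

*Proof.* Order $V$, and decode each code as the first vertex that carries it. A vertex is decoded wrongly only if it shares its code with an earlier vertex. So the number of errors is at most the number of colliding unordered pairs, whose mean is at most $\binom n2p$. Divide by $n$. ∎

### A.2. Proof of Lemma 2

**Claim.** *$\mathbb P(|X^2-Y^2|<\eta)\le C_{\mathrm s}\eta\log(e/\eta)$ for $0<\eta\le 1$.*

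*Proof.* Put $t=C_{\mathrm s}\eta\ge\eta$. The claim is trivial if $t\ge1$, so assume $t<1$. The variables
$$A=\frac{X-Y}{\sqrt{2(1-\rho)}},\qquad B=\frac{X+Y}{\sqrt{2(1+\rho)}}$$
are jointly Gaussian and uncorrelated, with unit variances. Hence they are independent standard normals. Since $X^2-Y^2=2\sqrt{1-\rho^2}\,AB$, the event $|X^2-Y^2|<\eta$ implies $|AB|<t$.

Let $\Psi$ be the distribution function of $|A|$. Its density is at most $\sqrt{2/\pi}<1$, so $\Psi(x)\le x$ for $x\ge0$. Thus $U=\Psi(|A|)$ and $U'=\Psi(|B|)$ are independent uniform variables on $[0,1]$ with $UU'\le|AB|$. Therefore
$$\mathbb P(|AB|<t)\le\mathbb P(UU'<t)=\int_0^1\min\Bigl(1,\frac tx\Bigr)\,dx=t\log\frac et\le C_{\mathrm s}\eta\log\frac e\eta.\qquad∎$$

### A.3. Proof of Theorem 3

**Claim.** *Condition (1) and $k_n=o((\log n)^2)$ imply $\mathbb E\operatorname{Err}^*(\widetilde F_n)\le n^{-\varepsilon+o(1)}$.*

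*Proof.* Fix $u\ne v$. If they have the same code, then $|\widetilde Y_j(u)^2-\widetilde Y_j(v)^2|<\eta_n$ for every $j$. Given $(G_n,\mathcal A_n)$, these $m_n$ events are independent, and Lemma 2 applies to each. Hence
$$\mathbb P\bigl(\widetilde F_n(u)=\widetilde F_n(v)\bigr)\le\bigl(C_{\mathrm s}\eta_n\log(e/\eta_n)\bigr)^{m_n}=e^{-m_nI_{\mathrm s}^{\mathrm{gw}}(\eta_n)}.$$
Since $k_nI_{\mathrm d,n}(r)=c_rk_n/(4\log n)=o(\log n)$, condition (1) bounds the right side by $n^{-1-\varepsilon+o(1)}$. Lemma 1 gives the claim, and Markov's inequality gives convergence in probability. ∎

### A.4. Proof of Lemma 4

**Claim.** *Except with probability $O_r(n^{-11/10})$, at least $n/(600r^4)$ vertices have different distances to $u$ and $v$.*

*Proof.* We use the configuration model: give each vertex $r$ half-edges and pair all half-edges uniformly. For fixed $r$, the resulting multigraph is simple with probability tending to $e^{-(r^2-1)/4}$, and conditioned on being simple it has law $\mathcal G_{n,r}$ [12]. So it suffices to bound the failure probability in this model by $n^{-11/10}$ for large $n$.

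Put $b=r-1\ge2$ and $\delta=1/(200r^2)$. Let $R$ be the largest integer with $b^R\le\delta n$. For large $n$ we have $R\ge1$.

*Exploration.* Initially only $u$ and $v$ are discovered, at level $0$. An unpaired half-edge at a discovered vertex of level $i$ is *active* and has weight $b^{-i}$. In stage $i=0,\dots,R-1$, repeatedly choose an active half-edge of level $i$ and reveal its partner, until none is left. Given the past, the partner is uniform among the other unpaired half-edges. There are two cases.

- The partner lies at an undiscovered vertex. That vertex gets level $i+1$, and its other $b$ half-edges become active. The total active weight is unchanged.
- The partner is active. We call this a *clash*. The total active weight falls by at most $2b^{-i}$.

The total weight starts at $2r$ and never increases. So stage $i$ has at most $2rb^i$ steps, and at most $2rb^{i+1}$ half-edges are active at any time during it. The whole exploration uses at most $4rb^R\le rn/2$ half-edges. Thus, given the past, a step of stage $i$ is a clash with probability at most $4b^{i+1}/n$.

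*Little weight is lost.* Let $L=\sum_{i<R}b^{-i}N_i$, where $N_i$ counts the clashes in stage $i$. Put $\theta=\frac9{10}\log n$. Since $e^x-1\le xe^x$, a step of stage $i$ multiplies the current value of $e^{\theta L}$ by a factor with conditional mean at most
$$1+\frac{4b^{i+1}}n\bigl(e^{\theta b^{-i}}-1\bigr)\le\exp\Bigl(\frac{4b\theta}n\,e^{\theta b^{-i}}\Bigr).$$
Pad stage $i$ with idle steps to exactly $2rb^i$ steps, and take conditional expectations successively. This gives
$$\log\mathbb E\,e^{\theta L}\le\frac{8rb\,\theta}{n}\sum_{i<R}b^i\,e^{\theta b^{-i}}.$$
The terms with $b^i<\theta$ sum to at most $2\theta e^\theta=o(n)$. The other terms sum to at most $e\,b^R\le e\delta n$. Since $8e\,rb\,\delta\le 8e/200<1/9$, we get $\mathbb E\,e^{\theta L}\le e^{\theta/9}$ for large $n$. By Markov's inequality,
$$\mathbb P(L>4/3)\le e^{-11\theta/9}=n^{-11/10}.$$

*Counting separating vertices.* Suppose $L\le4/3$. At the end, the active weight is at least $2r-8/3$, and all of it lies at level $R$. Each level-$R$ vertex carries weight at most $b^{1-R}$, so there are at least $(2r-8/3)b^{R-1}$ such vertices. Because the exploration is breadth-first, each such vertex $a$ satisfies $\min(d(a,u),d(a,v))=R$.

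In an $r$-regular multigraph, at most $rb^{R-1}$ vertices are at distance exactly $R$ from $u$. Every other level-$R$ vertex has $d(a,v)=R<d(a,u)$. The number of these is at least
$$\Bigl(r-\frac83\Bigr)b^{R-1}\ge\frac{b^{R-1}}3>\frac{\delta n}{3b^2}\ge\frac n{600r^4}.\qquad∎$$

### A.5. Proof of Theorem 5

**Claim.** *With $k_n\ge1200r^4\log n$ random anchors, $\mathbb E\operatorname{Err}^*(F_n)=O_r(n^{-1/10})$.*

*Proof.* Fix $u\ne v$ and put $\gamma=1/(600r^4)$. Given a graph in which at least $\gamma n$ vertices separate $u$ and $v$, the anchors miss all of them with probability at most $(1-\gamma)^{k_n}\le n^{-2}$. By Lemma 4,
$$\mathbb P\bigl(F_n(u)=F_n(v)\bigr)\le\mathbb P\bigl(D_{\mathcal A_n}(u)=D_{\mathcal A_n}(v)\bigr)\le n^{-2}+O_r(n^{-11/10}).$$
Lemma 1 completes the proof. ∎
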